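\documentclass[pra,onecolumn,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\usepackage{float}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\bra}[1]{\left\langle{#1}\right|}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Qs}{Q_{\rm s}}
\newcommand{\Qf}{Q_{\rm f}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A phase transition in the power of quantum access to samples of Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum algorithms for learning Markov random fields (MRFs) read the spins of classical samples in superposition. We ask how much this access can be worth for the most basic inference task, which is to decide which of two given bounded-degree MRFs produced the samples. For Ising models of degree $d$ with couplings bounded by $\beta$, the answer changes at the tree uniqueness threshold $(d-1)\tanh\beta=1$. Below the threshold, we determine the classical and quantum query complexities of every pair of models up to constant factors. The speedup is exactly quadratic if the sample index can also be put in superposition. If the index is classical, an explicit formula interpolates between no speedup and a quadratic one. These results extend to $r$-wise MRFs. At every $\beta$ above the threshold, we construct two Ising models on the same $n$-vertex graph which are distinguished by $\mathcal O(1)$ quantum queries but require $n^{\Omega(1)}$ classical queries. All bounds are unconditional.
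\end{abstract}

\maketitle

\section{Introduction}

The benefit of reading data in superposition depends strongly on the data. For search and for the estimation of averages it is quadratic \cite{grover,bhmt}. For inputs with suitable global correlations it is far larger. In the Forrelation problem, a constant number of quantum queries distinguishes two distributions over strings, while a classical algorithm must read polynomially many entries \cite{aaronson,aa}. The distributions in that problem are designed for the purpose, and each variable interacts with half of all the variables.

Statistical models tend to be much sparser. In a Markov random field (MRF) of bounded degree, each variable, or spin, interacts with a constant number of others. The graph of such a model can be learned from logarithmically many samples \cite{km}, and hypothesis testing has been studied in Refs.~\cite{ddk,bezakova,blanca}. Several classical problems about MRFs become computationally hard at the uniqueness threshold of the regular tree. They include approximate counting \cite{weitz,sly,slysun,gsv} and identity testing with conditional samples \cite{blanca}.

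Quantum algorithms for learning Ising models and bounded-degree $r$-wise MRFs were given by Rebentrost \emph{et al.}~\cite{hedging} and by Zhao, Yang and Rebentrost \cite{zyr}. Their input is a list of classical samples, each with an oracle that returns its spins in superposition, and their speedups come from search and amplitude estimation. The classical version of this input is the huge object model of Goldreich and Ron \cite{gr}. The result closest to ours is due to Belovs \cite{belovs}. He showed that if one query returns an \emph{entire} sample, then the quantum speedup for distinguishing two distributions is quadratic for every pair of distributions. Forrelation shows that this fails if a query returns a single entry.

This leads to the question of the present paper. Do the samples of a bounded-degree MRF ever contain information that spin queries in superposition extract more than quadratically faster? We consider the task of distinguishing two known models with polynomials $p$ and $q$, so that any advantage must come from the random fluctuations of the samples. We find that the answer is decided by the uniqueness threshold.

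We compare classical access with two kinds of quantum access. In \emph{sample-wise} access, which is the input of Ref.~\cite{zyr}, the spin index is quantum and the sample index is classical. In \emph{full} access both are quantum. Let $\epsilon_u=\Vert\partial_up-\partial_uq\Vert_1$ be the difference between the models at the vertex $u$, let $\epsilon=\max_u\epsilon_u$, and let $\tau>0$ solve $\tau=\sum_u\max\{\epsilon_u-\tau,0\}^2$.

\begin{theorem}[Uniqueness regime (informal)]
Let two MRFs have bounded degree and bounded coefficients, and let one of them satisfy the uniqueness condition of Definition \ref{def:kappa}. The number of queries needed to distinguish them is $\Theta(1/\epsilon^2)$ with classical access, $\Theta(1/\tau)$ with sample-wise access, and $\Theta(1/\epsilon)$ with full access.
\end{theorem}
The formal version is Theorem \ref{thm:unique}. For Ising models of degree $d$ with couplings bounded by $\beta$, the condition holds whenever $(d-1)\tanh\beta<1$. As an example, suppose that the models differ by $\epsilon$ at $k$ vertices and agree elsewhere. The sample-wise complexity is then $\Theta(1/\epsilon+1/(k\epsilon^2))$. There is no speedup for detecting one weak edge, and the speedup becomes quadratic when $k$ reaches $1/\epsilon$.

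\begin{theorem}[Beyond the threshold (informal)]
If $(d-1)\tanh\beta>1$, there are two Ising models on one $n$-vertex graph of degree $d$, with couplings bounded by $\beta$, which are distinguished by $\Ord{1}$ sample-wise quantum queries and require $n^{\Omega(1)}$ classical queries.
\end{theorem}
The formal version is Theorem \ref{thm:sep}. Every coupling in these models has absolute value close to $\beta$, so they belong to the identifiable class of Refs.~\cite{km,zyr} with all parameters constant. We obtain them by storing a Forrelation instance in the phases of the gadgets introduced by Sly \cite{sly,cai}.

The main tool for the quantum lower bounds is a classical statement.

\begin{theorem}[Two-sided coupling (informal)]
In the uniqueness regime, samples $X$ and $Y$ of the two models can be coupled so that each spin disagrees with probability $\Ord{\epsilon}$ conditionally on any value of $X$, and also conditionally on any value of $Y$.
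\end{theorem}
The formal version is Theorem \ref{thm:coupling}. The usual comparison theorems for Gibbs measures \cite{rvh,bn,rr} control the disagreement on average. This does not suffice here, since an algorithm chooses where to query in a way that depends on the data.

Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:alg} gives the algorithms, which work at all temperatures. Sec.~\ref{sec:coupling} constructs the coupling, and Sec.~\ref{sec:lower} derives the matching lower bounds. Sec.~\ref{sec:sep} proves the separation beyond the threshold. Sec.~\ref{sec:conclusion} discusses the scope of the results.

\section{Notations and preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $z\in\{-1,1\}^n$ and $I\subseteq[n]$, the monomial $\prod_{i\in I}z_i$ is denoted by $z_I$ and the restriction of $z$ to $I$ by $z|_I$. The string $z^v$ is $z$ with spin $v$ flipped. For a real function $f$ let
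\[
\Lip_U(f)=\max_{v\in U}\max_z|f(z)-f(z^v)|,\qquad \Lip(f)=\Lip_{[n]}(f).
\]

A multi-linear polynomial $p(z)=\sum_{I\neq\emptyset}\widehat p(I)z_I$ defines the MRF $\D_p(z)\propto e^{p(z)}$, with expectation $\E_p$. Its graph $G_p$ joins two vertices if they occur together in a monomial with non-zero coefficient. The MRF is $r$-wise if these monomials have at most $r$ variables. For $r=2$ it is an Ising model, and the coefficients of degree two and one are its couplings and external fields. We put $\partial_up=\sum_{I\ni u}\widehat p(I)z_{I\setminus\{u\}}$, and $\Vert\cdot\Vert_1$ is the sum of the absolute values of the coefficients. As in Ref.~\cite{km}, a model is $\eta$-identifiable if all its maximal monomials have coefficients of absolute value at least $\eta$.

\begin{defn}[Bounded-degree MRFs]
For $d\geq1$ and $\lambda>0$, the class $\mathcal M(d,\lambda)$ consists of the polynomials $p$, in any number of variables, for which $G_p$ has degree at most $d$ and $\Vert\partial_up\Vert_1\leq\lambda$ for all $u$.
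\end{defn}

In this class a monomial has at most $d+1$ variables, and a vertex lies in at most $2^d$ monomials. The conditional mean of $Z_u$ given all other spins is $\tanh\partial_up(Z)$. Hence, given any set of other spins, each value of $Z_u$ has probability at least $\delta:=e^{-2\lambda}/2$.

\begin{defn}[Access to samples]\label{def:access}
Let $Z^{(1)},\dots,Z^{(M)}$ be independent samples of an MRF, and let $b\in\{-1,1\}$.
\begin{itemize}
\item[(1)] A classical query $(m,j)$ returns $Z^{(m)}_j$.
\item[(2)] A sample-wise query applies $\ket j\ket b\to\ket j|bZ^{(m)}_j\rangle$ for a classical index $m$, which may depend on earlier measurement outcomes.
\item[(3)] A full query applies $\ket m\ket j\ket b\to\ket m\ket j|bZ^{(m)}_j\rangle$.
\end{itemize}
For $p\neq q$ on the same variables, let $R(p,q)$, $\Qs(p,q)$ and $\Qf(p,q)$ be the least worst-case number of queries of the respective kind with which an algorithm decides whether the samples come from $\D_p$ or from $\D_q$, with success probability at least $2/3$ in both cases. The algorithm knows $p$ and $q$, may choose any finite $M$, and pays only for queries.
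\end{defn}

We have $1\leq\Qf\leq\Qs\leq R$. The \emph{advantage} of an algorithm between two input distributions is the absolute difference of its acceptance probabilities. A successful algorithm has advantage at least $1/3$.

\begin{defn}[Distances]\label{def:dist}
For $p\neq q$ in $\mathcal M(d,\lambda)$, let $\epsilon_u=\Vert\partial_up-\partial_uq\Vert_1$ and $\epsilon=\max_u\epsilon_u$. Let $\tau$ be the unique positive solution of
\begin{equation}\label{eq:tau}
\tau=\sum_{u\in[n]}(\epsilon_u-\tau)_+^2 .
\end{equation}
\end{defn}

The right side of Eq.~(\ref{eq:tau}) is continuous and non-increasing in $\tau$, is positive at $0$, and vanishes at $\epsilon$. Thus $\tau$ exists, and
\begin{equation}\label{eq:taurange}
\min\{\epsilon/2,\epsilon^2/4\}\leq\tau<\epsilon\leq2\lambda .
\end{equation}

\begin{defn}[Uniqueness condition]\label{def:kappa}
For a polynomial $p$, let
\[
\theta_I=(|I|-1)\tanh|\widehat p(I)|,\qquad \omega_I=\frac{\theta_I}{1+\theta_I},\qquad \kappa(p)=\max_v\sum_{I\ni v}\omega_I .
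\]
The uniqueness condition is $\kappa(p)<1$.
\end{defn}

An $r$-wise model in $\mathcal M(d,\lambda)$ has $\kappa(p)\leq(r-1)\lambda$. An Ising model of degree $d$ with couplings in $[-\beta,\beta]$ has
\begin{equation}\label{eq:ising}
\kappa(p)\leq\frac{d\tanh\beta}{1+\tanh\beta},
\end{equation}
whatever its external fields. The right side is less than $1$ exactly when $(d-1)\tanh\beta<1$. The equation $(d-1)\tanh\beta=1$ defines the uniqueness threshold of the zero-field Ising model on the $d$-regular tree.

\section{Algorithms for distinguishing two MRFs}\label{sec:alg}

In this section $p\neq q$ are arbitrary members of $\mathcal M(d,\lambda)$, and constants depend only on $d$ and $\lambda$. Let $G=G_p\cup G_q$, which has degree at most $2d$.

\subsection{Local statistics}

For each vertex $u$ define
\[
t_u=\tanh\partial_uq-\tanh\partial_up,\qquad \phi_u=\tfrac12\,(z_u-\tanh\partial_up)\sgn(t_u).
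\]
The function $\phi_u$ takes values in $[-1,1]$. It depends only on $u$ and the neighbors of $u$ in $G$.

\begin{lemma}\label{lem:local}
Let $w\in\mathbb R^n$ be non-negative, let $F=\sum_uw_u\phi_u$, and let $c_0=2^{-d-2}\delta^{2d}/\cosh^2\lambda$. Then $\E_pF=0$ and $\E_qF\geq c_0\sum_uw_u\epsilon_u$. Under both models,
\[
\E F^2\leq(4d+2)\Vert w\Vert_2^2+\Big(\sum_uw_u\epsilon_u\Big)^2 .
\]
\end{lemma}
\begin{proof}
Given all spins other than $u$, the mean of $\phi_u$ is $0$ under $\D_p$ and $|t_u|/2$ under $\D_q$. The polynomial $\partial_u(q-p)$ has at most $2^{d+1}$ monomials, so one of its coefficients has absolute value at least $2^{-d-1}\epsilon_u$. Hence $|\partial_u(q-p)|\geq2^{-d-1}\epsilon_u$ for some configuration of the neighbors of $u$. This configuration has probability at least $\delta^{2d}$. Since the derivative of $\tanh$ is at least $1/\cosh^2\lambda$ on $[-\lambda,\lambda]$, we get $\E_q\phi_u\geq c_0\epsilon_u$.

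If $u\neq v$ are not adjacent in $G$, then $\phi_v$ does not depend on $z_u$, and averaging over $Z_u$ gives $\E_p\phi_u\phi_v=0$. Therefore $\E_pF^2\leq(2d+1)\Vert w\Vert_2^2$. Under $\D_q$, the same argument applies to
\[
\phi_u-|t_u|/2=\tfrac12\,(z_u-\tanh\partial_uq)\sgn(t_u).
\]
The claim follows from $|t_u|\leq\epsilon_u$ and $(x+y)^2\leq2x^2+2y^2$.
\end{proof}

\subsection{Accumulating a phase over the samples}

Amplitude estimation over the samples is not available with sample-wise access. Instead, we let each sample rotate one qubit by a small angle. Small random rotations are accumulated in a similar way in randomized Hamiltonian simulation \cite{campbell} and in quantum oracle sketching \cite{sketching}. Here the angle is a weighted average over the whole sample, and we may spend only a constant number of queries on it. One round of oblivious amplitude amplification \cite{berry} turns out to be accurate enough.

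\begin{lemma}\label{lem:phase}
Let a random string have one of two known laws $P_0$ and $P_1$. Let $F=\sum_jw_jf_j$, where $w_j\geq0$, $\sum_jw_j\leq1$, and each $f_j$ takes values in $[-1,1]$ and depends on at most $k$ entries. Suppose that $F$ has mean $0$ under $P_0$, mean $\mu>0$ under $P_1$, and second moment at most $V$ under both. Then Algorithm \ref{alg:phase} identifies the law with probability at least $5/6$. It makes one pass over $\lceil60V/\mu^2+4/\mu\rceil$ independent strings and uses $6k$ quantum queries to each.
\end{lemma}

\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{Testing by phase accumulation (\textsc{PhaseTest})}\label{alg:phase}
\begin{algorithmic}[1]
\Require{Quantum access to independent strings, weights $w_j$, functions $f_j$, numbers $\mu,V$.}
\State $M\gets\lceil60V/\mu^2+4/\mu\rceil$ and $\gamma\gets\pi/(M\mu)$.
\State Prepare a control qubit in the state $\ket+$.
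\For{$m=1$ to $M$}
\State Let $U$ be the unitary of Eq.~(\ref{eq:U}) for string $m$, and let $\mathsf R=\mathbbm 1-2\ket{\bar0}\bra{\bar0}$.
\State Controlled on the qubit, apply $-U\mathsf RU^\dagger\mathsf RU$ to a fresh register $\ket{\bar0}$. Discard the register.
\EndFor
\State Measure the control qubit in the basis $\ket\pm$.
\Ensure{$P_0$ if the outcome is $+$, and $P_1$ otherwise.}
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{proof}
Add a term with $f_j=0$ so that the weights sum to $1$, and note that $\gamma<1$. The unitary $U$ prepares $\sum_j\sqrt{w_j}\ket j$ and queries the entries on which $f_j$ depends. It applies to an ancilla qubit a gate with upper left entry $(1+i\gamma f_j)/2$. It then undoes the queries and the preparation. This takes $2k$ queries, and
\begin{equation}\label{eq:U}
\bra{\bar0}U\ket{\bar0}=\zeta:=\frac{1+ix}{2},\qquad x=\gamma F\in[-1,1].
\end{equation}
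Expanding the two reflections gives
\[
A(x):=-\bra{\bar0}U\mathsf RU^\dagger\mathsf RU\ket{\bar0}=3\zeta-4|\zeta|^2\zeta=(1+ix)\Big(1-\frac{x^2}{2}\Big).
\]
Thus $|A(x)|\leq1$ and $|A(x)-1-ix|\leq x^2$. Also $|e^{i\E x}-1-i\E x|\leq\E x^2$. It follows that $|\E A(x)-e^{i\E x}|\leq2\gamma^2V$. Both numbers have modulus at most $1$, so
\[
\big|(\E A(x))^M-e^{iM\E x}\big|\leq2M\gamma^2V=\frac{2\pi^2V}{M\mu^2}\leq\frac13 .
\]
The strings are independent, so the outcome $+$ has probability $\frac12+\frac12\mathrm{Re}\,(\E A(x))^M$. Finally, $e^{iM\E x}$ equals $1$ under $P_0$ and $-1$ under $P_1$.
\end{proof}

\subsection{Main result for the algorithms}

\begin{theorem}[Upper bounds at all temperatures]\label{thm:upper}
For all $p\neq q$ in $\mathcal M(d,\lambda)$, we have $R=\Ord{1/\epsilon^2}$, $\Qs=\Ord{1/\tau}$ and $\Qf=\Ord{1/\epsilon}$.
\end{theorem}
\begin{proof}
Choose $u$ with $\epsilon_u=\epsilon$. By Lemma \ref{lem:local}, $\phi_u$ has mean $0$ under $\D_p$ and mean $\mu\geq c_0\epsilon$ under $\D_q$. Its average over $\Ord{1/\epsilon^2}$ samples distinguishes the models by Hoeffding's inequality. This bounds $R$.

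With full access, treat a batch of $\lceil1/\epsilon\rceil$ samples as one string, and let $F$ be the average of $\phi_u$ over the batch. Its second moment is at most $\mu^2+\epsilon$. Lemma \ref{lem:phase} with $k=2d+1$ gives $\Qf=\Ord{1/\epsilon}$.

With sample-wise access, each sample is one string. Let $b_u=(\epsilon_u-\tau)_+$ and $w=b/(1+\Vert b\Vert_1)$. By Eq.~(\ref{eq:tau}), $\Vert b\Vert_2^2=\tau$, and
\[
\sum_ub_u\epsilon_u=\Vert b\Vert_2^2+\tau\Vert b\Vert_1=\tau(1+\Vert b\Vert_1).
\]
Hence $\Vert w\Vert_1\leq1$, $\Vert w\Vert_2^2\leq\tau$ and $\sum_uw_u\epsilon_u=\tau$. Lemma \ref{lem:local} gives $\mu\geq c_0\tau$ and $V=\Ord\tau$ for $F=\sum_uw_u\phi_u$. Lemma \ref{lem:phase} then gives $\Qs=\Ord{1/\tau}$.
\end{proof}

\section{Two-sided coupling of nearby MRFs}\label{sec:coupling}

We construct the coupling by a Markov chain that transports one model to the other and changes each spin at a small rate, in every configuration and in both directions of time. Fix an integer $W\geq1$ and a graph $G$ on $[n]$ of degree at most $D$, where $D\geq2$. Call a polynomial $p$ \emph{admissible} if $G_p\subseteq G$ and $\kappa(p)\leq1-1/W$. Define
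\[
K=W\binom{D^W}{W-1}.
\]
For $U\subseteq[n]$, let $E_Uf$ be the conditional expectation of $f$ under $\D_p$ given the spins outside $U$.

\subsection{The influence of one spin}

The first lemma is a form of coupling independence \cite{cz}. For Ising models this property is known up to the threshold \cite{cf}. We give a recursive coupling in the style of Ref.~\cite{gmp}, which covers $r$-wise models under Definition \ref{def:kappa}. That condition is stable under adding weak interactions, which we will need.

\begin{lemma}\label{lem:ci}
Let $p$ be admissible, $U\subseteq[n]$ and $v\notin U$. For all $f$ and $z$,
\[
|E_Uf(z)-E_Uf(z^v)|\leq W\Lip_{U\cup\{v\}}(f).
\]
\end{lemma}
\begin{proof}
For a vector of signs $s=(s_I)$, define a distribution on $\{-1,1\}^U$ by
\[
\nu_{U,s}(x)\propto\exp\Big(\sum_Is_I\,\widehat p(I)\,x_{I\cap U}\Big).
\]
Let $d_{\rm W}$ be the Wasserstein distance, that is, the least expected Hamming distance in a coupling. We show by induction on $|U|$ that
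\begin{equation}\label{eq:claim}
d_{\rm W}(\nu_{U,s},\nu_{U,s'})\leq W\omega_I\quad\text{if $s,s'$ differ only at a set $I\not\subseteq U$.}
\end{equation}
Let $A=I\cap U$. If $A$ is empty, the two distributions are equal. This includes the case $U=\emptyset$. Otherwise $1\leq|A|\leq|I|-1$. The two distributions arise from a common one by reweighting with $e^{\pm\widehat p(I)x_A}$. Their total variation distance is therefore half the difference of their means of $x_A$. For some real $y$, this is
\[
\tfrac12\big|\tanh(y+\widehat p(I))-\tanh(y-\widehat p(I))\big|\leq\tanh|\widehat p(I)| .
\]
Couple the spins in $A$ so that they differ with at most this probability.

Given $x|_A$, the remaining spins have law $\nu_{U\setminus A,\tilde s}$ with $\tilde s_{I'}=s_{I'}x_{I'\cap A}$. The sign of $I$ is now irrelevant, since $I$ does not meet $U\setminus A$. If the two configurations agree on $A$, the conditional laws coincide. Otherwise we pass from one configuration on $A$ to the other by at most $|I|-1$ single flips. Flipping $u\in A$ changes the signs of the sets $I'\ni u$, none of which is contained in $U\setminus A$. By the induction hypothesis and the triangle inequality, this flip contributes at most
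\[
1+W\sum_{I'\ni u,\ I'\neq I}\omega_{I'}\leq1+W\kappa(p)-W\omega_I\leq W(1-\omega_I)=\frac W{1+\theta_I}
\]
to the expected Hamming distance, counting $u$ itself. Multiplying by $(|I|-1)\tanh|\widehat p(I)|=\theta_I$ proves Eq.~(\ref{eq:claim}).

Under $\D_p$, the law of $Z|_U$ given the values $z$ outside $U$ is $\nu_{U,s}$ with $s_I=z_{I\setminus U}$. Flipping $z_v$ changes the signs of the sets $I\ni v$. By Eq.~(\ref{eq:claim}), this moves the law by at most $W\kappa(p)\leq W-1$. Adding the disagreement at $v$ proves the lemma.
\end{proof}

\subsection{Decomposition of Lipschitz functions}

The next lemma writes a centered function as a sum of pieces, each of which averages to zero when a block of spins is resampled. The total size of the pieces at each vertex is bounded in the supremum norm. The recursion over unions of parts of a partition follows an idea that Chen and Feng used to compare relaxation times \cite{cf}. At each level we solve a Poisson equation, as is done in Stein's method for Gibbs measures \cite{bn,rr}.

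\begin{lemma}\label{lem:decomp}
Let $p$ be admissible. Every function $g$ can be written as $g-\E_pg=\sum_{B\subseteq[n]}g_B$, where $E_Bg_B=0$ for all $B$ and
\[
\sum_{B\ni v}\Vert g_B\Vert_\infty\leq K\Lip(g)\qquad\text{for all }v\in[n].
\]
The maps $g\mapsto g_B$ are linear and depend continuously on the admissible polynomial $p$.
\end{lemma}
\begin{proof}
A vertex of $G$ has at most $D\sum_{i<W}(D-1)^i\leq D^W$ other vertices within distance $W$. Hence we can fix a coloring with $D^W+1$ colors in which distinct vertices at distance at most $W$ have different colors. For a set $C$ of colors, let $U(C)$ be the set of vertices with these colors.

We prove the following for $j=W,\dots,D^W+1$. If $|C|=j$ and $U=U(C)$, then $g-E_Ug=\sum_{B\subseteq U}g_B$ with $E_Bg_B=0$ and
\begin{equation}\label{eq:Kj}
\sum_{B\ni v}\Vert g_B\Vert_\infty\leq K_j\Lip_U(g),\qquad K_j=W\binom{j-1}{W-1}.
\end{equation}
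The last value of $j$ gives the lemma.

Let $j=W$. A connected set of $W+1$ vertices has $W+1$ different colors. Thus the components $B_1,\dots,B_m$ of the subgraph induced on $U$ have at most $W$ vertices each. They are independent given the spins outside $U$. Put $f_i=E_{B_1\cup\dots\cup B_{i-1}}g$. By this independence, $E_{B_i}f_i=f_{i+1}$ and $\Lip_{B_i}(f_i)\leq\Lip_U(g)$. The functions $g_{B_i}=f_i-E_{B_i}f_i$ sum to $g-E_Ug$ and satisfy $\Vert g_{B_i}\Vert_\infty\leq W\Lip_U(g)$. The components are disjoint, so Eq.~(\ref{eq:Kj}) holds.

Let $j>W$, and define
\[
\mathcal T=\frac1j\sum_{c\in C}E_{U(C\setminus\{c\})} .
\]
If $v\in U$ has color $c$, then only the term $c$ of $\mathcal Tf$ depends on $z_v$. Lemma \ref{lem:ci} gives
\[
\Lip_U(\mathcal Tf)\leq\frac Wj\Lip_U(f).
\]
Put $h=g-E_Ug$. Since $E_U\mathcal T^ih=0$, we have
\[
\Vert\mathcal T^ih\Vert_\infty\leq n\Lip_U(\mathcal T^ih)\leq n(W/j)^i\Lip_U(g).
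\]
Therefore $f=\sum_{i\geq0}\mathcal T^ih$ converges, and $\Lip_U(f)\leq\frac j{j-W}\Lip_U(g)$. Moreover,
\[
h=f-\mathcal Tf=\frac1j\sum_{c\in C}\big(f-E_{U(C\setminus\{c\})}f\big).
\]
Decompose each summand by the induction hypothesis, and collect the pieces with the same block. A vertex of $U$ belongs to $j-1$ of the sets $U(C\setminus\{c\})$. The sum in Eq.~(\ref{eq:Kj}) is thus at most
\[
\frac{j-1}j\,K_{j-1}\,\frac j{j-W}\Lip_U(g)=K_j\Lip_U(g).
\]
All steps are linear in $g$. The conditional expectations are continuous in $p$, and the series converges uniformly over admissible $p$. This proves the continuity.
\end{proof}

\subsection{Main result for the coupling}

\begin{theorem}[Two-sided coupling]\label{thm:coupling}
Let $p+t\Delta$ be admissible for all $t\in[0,1]$, and let $\alpha=4K\max_u\Vert\partial_u\Delta\Vert_1$. There is a coupling of $X\sim\D_p$ and $Y\sim\D_{p+\Delta}$ such that, for every vertex $v$ and every configuration $z$,
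\[
\mathbb P[X_v\neq Y_v\mid X=z]\leq\alpha,\qquad \mathbb P[X_v\neq Y_v\mid Y=z]\leq\alpha .
\]
\end{theorem}
\begin{proof}
Write $\D_t=\D_{p+t\Delta}$. Apply Lemma \ref{lem:decomp} to the function $\Delta$ under $\D_t$, and call the pieces $g^t_B$. Then
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\D_t(z)=\D_t(z)\big(\Delta(z)-\E_{p+t\Delta}\Delta\big)=\D_t(z)\sum_Bg_B^t(z).
\end{equation}
Let $P^t_B(z,z')$ be the probability of obtaining $z'$ when the block $B$ of $z$ is resampled under $\D_t$. The product $\D_t(z)P_B^t(z,z')$ is symmetric in $z$ and $z'$. Consider the continuous-time Markov chain on $[0,1]$ that starts from $\D_0$ and jumps from $z$ to $z'$ at the rate
\[
r_t(z,z')=\sum_BP_B^t(z,z')\big(g_B^t(z')-g_B^t(z)\big)_+ .
\]
The rates are continuous in $t$. Under the law $\D_t$, the net flow into $z$ is
\[
\D_t(z)\sum_B\sum_{z'}P^t_B(z,z')\big(g^t_B(z)-g^t_B(z')\big)=\D_t(z)\sum_Bg^t_B(z),
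\]
where we used the symmetry and $E_Bg^t_B=0$. By Eq.~(\ref{eq:deriv}), $\D_t$ solves the forward equation. Hence the chain has law $\D_t$ at time $t$. Let $X$ and $Y$ be its states at times $0$ and $1$.

In every state, the total rate of jumps that change spin $v$ is at most
\[
2\sum_{B\ni v}\Vert g_B^t\Vert_\infty\leq2K\Lip(\Delta)\leq\alpha .
\]
Given any initial state, the expected number of changes of $v$ is therefore at most $\alpha$. This proves the first inequality. The time reversal of the chain is a Markov chain with rates
\[
\frac{\D_t(z')\,r_t(z',z)}{\D_t(z)}=\sum_BP_B^t(z,z')\big(g_B^t(z)-g_B^t(z')\big)_+ .
\]
These rates obey the same bound, which proves the second inequality.
\end{proof}

\section{Query complexity in the uniqueness regime}\label{sec:lower}

We now show that all three algorithms of Theorem \ref{thm:upper} are optimal. A coupling as in Theorem \ref{thm:coupling} limits the advantage of $T$ full queries to $2\sqrt{\alpha T}$. This is a form of the adversary method, stated and proved as Lemma \ref{lem:adv} in Appendix \ref{app:query}.

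\begin{theorem}[Query complexity in the uniqueness regime]\label{thm:unique}
Let $p\neq q$ be in $\mathcal M(d,\lambda)$, and suppose that $\kappa(p)\leq\kappa_0<1$. Then
\[
R(p,q)=\Theta(1/\epsilon^2),\qquad \Qs(p,q)=\Theta(1/\tau),\qquad \Qf(p,q)=\Theta(1/\epsilon),
\]
with constants that depend only on $d$, $\lambda$ and $\kappa_0$. In particular, $R=\Theta(\Qf^2)$.
\end{theorem}
\begin{proof}
It remains to prove the lower bounds. If $\epsilon>(1-\kappa_0)/(2d)$, they are constants by Eq.~(\ref{eq:taurange}), and one query is always necessary. Assume otherwise, and let $\Delta=q-p$. A monomial of $p$ or $q$ has at most $d+1$ variables, so $\omega_I$ is a $d$-Lipschitz function of the coefficient of $z_I$. Every polynomial
\[
\tilde p=p+\sum_It_I\widehat\Delta(I)z_I,\qquad t_I\in[0,1],
\]
therefore satisfies $\kappa(\tilde p)\leq\kappa_0+d\epsilon\leq(1+\kappa_0)/2$. All these polynomials are admissible for $G=G_p\cup G_q$, $D=2d$ and $W=\lceil2/(1-\kappa_0)\rceil$. Consider an algorithm with $T$ queries.

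\emph{Full access.} Theorem \ref{thm:coupling} applies with $\alpha=4K\epsilon$. By Lemma \ref{lem:adv}, the advantage is at most $4\sqrt{K\epsilon T}$. Hence $\Qf=\Omega(1/\epsilon)$.

\emph{Sample-wise access.} Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ consists of the monomials with $|\widehat\Delta(I)|>2\tau$. We compare $p$ and $q$ with the intermediate model $p'=p+\Delta'$. A vertex lies in at most $2^{d+1}$ monomials of $\Delta$, so $\Vert\partial_u\Delta'\Vert_1\leq2^{d+2}\tau$. As in the previous paragraph, the advantage between $\D_p$ and $\D_{p'}$ is $\Ord{\sqrt{\tau T}}$.

Every vertex $u$ in a monomial of $\Delta''$ has $\epsilon_u>2\tau$, and then $\epsilon_u<2(\epsilon_u-\tau)$. By Eq.~(\ref{eq:tau}),
\begin{equation}\label{eq:l2}
\sum_I\widehat{\Delta''}(I)^2\leq\sum_{u:\,\epsilon_u>2\tau}\epsilon_u^2\leq4\tau .
\end{equation}
Fix an admissible model and a monomial $I$ of $\Delta$. Let $g=\sum_{I'}\sgn(\Cov(Z_I,Z_{I'}))\,z_{I'}$, where $I'$ runs over the monomials of $\Delta$. Then $\Lip(g)\leq2^{d+2}$. In the decomposition of Lemma \ref{lem:decomp}, $\E[Z_Ig_B]=0$ unless $B$ meets $I$. Therefore
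\[
\sum_{I'}|\Cov(Z_I,Z_{I'})|=\Cov(Z_I,g)=\sum_{B:\,B\cap I\neq\emptyset}\E[Z_Ig_B]\leq(d+1)2^{d+2}K .
\]
The covariance matrix of these monomials thus has operator norm $\Ord1$. With Eq.~(\ref{eq:l2}), we get $\Var(\Delta'')=\Ord\tau$ in every admissible model. Taylor's formula for the logarithm of the partition function gives
\[
{\rm KL}(\D_{p'}\Vert\D_q)=\int_0^1(1-t)\Var_{p'+t\Delta''}(\Delta'')\,dt=\Ord\tau .
\]
The sample index of each query is classical, so a sample can be drawn when its index is first used. The algorithm is then a test on at most $T$ independent samples. By Pinsker's inequality, its advantage between $\D_{p'}$ and $\D_q$ is $\Ord{\sqrt{\tau T}}$. Adding the two advantages gives $\Qs=\Omega(1/\tau)$.

\emph{Classical access.} Condition on the values of any set of spins, and let $v$ be another vertex. Under $\D_{p+t\Delta}$, the derivative in $t$ of the conditional mean of $Z_v$ is the conditional covariance of $Z_v$ and $\Delta$. By Lemma \ref{lem:ci}, the conditional means of $\Delta$ for $Z_v=1$ and for $Z_v=-1$ differ by at most $W\Lip(\Delta)\leq2W\epsilon$. The covariance is therefore at most $W\epsilon$ in absolute value. So the conditional probabilities of $Z_v=1$ under $\D_p$ and $\D_q$ differ by $\Ord\epsilon$. They lie in $[\delta,1-\delta]$, so the relative entropy between the two conditional laws is $\Ord{\epsilon^2}$. By the chain rule, the transcripts of an adaptive algorithm have relative entropy $\Ord{T\epsilon^2}$. Pinsker's inequality gives $R=\Omega(1/\epsilon^2)$.
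\end{proof}

\section{Exponential speedup beyond the threshold}\label{sec:sep}

By Theorem \ref{thm:upper}, two bounded-degree models that are hard to distinguish classically must have almost the same coefficients at every vertex. Beyond the threshold, many small differences can add up to a large change in the joint law of the phases of ordered regions. We first write a Forrelation distribution as a dense Ising model. We then realize its spins as the phases of a sparse model.

Fix $d\geq3$ and $\beta$ with $(d-1)\tanh\beta>1$, and assume for now that $e^{-2\beta}$ is rational. Constants in this section may depend on $d$ and $\beta$. Let $N$ be a sufficiently large power of $2$.

\subsection{Forrelation as a dense Ising model}

Let $H$ be the symmetric orthogonal $N\times N$ Hadamard matrix, with entries $\pm1/\sqrt N$. For $h\in\{0,1\}$ define
\begin{equation}\label{eq:sigma}
\mathsf A=\begin{pmatrix}0&H\\H&0\end{pmatrix},\qquad \Sigma_h=\mathbbm 1+\frac h2\,\mathsf A .
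\end{equation}
We have $\mathsf A^2=\mathbbm 1$ and $\Vert\Sigma_h^{-1}\Vert\leq2$. The Gaussian laws $\mathcal N(0,\Sigma_h)$ are a noisy version of the real Forrelation problem of Ref.~\cite{aa}.

We encode each of the $2N$ coordinates by $5\log_2N$ \emph{logical spins}. Their total number is $L=10N\log_2N\leq N^2$. For $s\in\{-1,1\}^L$, put
\[
x_i(s)=N\sum_{k=1}^{5\log_2N}2^{-k}s_{i,k},\qquad \pi_h(s)\propto\exp\Big(-\tfrac12\,x(s)^{\mathsf T}\Sigma_h^{-1}x(s)\Big).
\]
The exponent is a quadratic form in $s$. Numbering the logical spins by $l\in[L]$, we can therefore write
\[
\pi_h(s)\propto e^{J^h(s)},\qquad J^h(s)=\sum_{l<l'}J^h_{ll'}s_ls_{l'},\qquad |J^h_{ll'}|\leq N^2 .
\]
For $g\in\mathbb R^{2N}$, let $s(g)$ be the string for which $x(s)$ is nearest to $g$. The spins $s_{i,k}(g)$ depend only on $g_i$, and $s_{i,1}(g)=\sgn g_i$.

\begin{lemma}\label{lem:round}
If $g\sim\mathcal N(0,\Sigma_h)$, the law of $s(g)$ is within total variation distance $\Ord{N^{-2}}$ of $\pi_h$.
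\end{lemma}
\begin{proof}
The points $x(s)$ are the centers of congruent cubes of side $2N^{-4}$ that tile $[-N,N]^{2N}$. The Gaussian mass outside this region is at most $4Ne^{-N^2/2}$. For $g$ in the cube with center $x$,
\[
\tfrac12\big|g^{\mathsf T}\Sigma_h^{-1}g-x^{\mathsf T}\Sigma_h^{-1}x\big|\leq\Vert g+x\Vert_2\Vert g-x\Vert_2\leq4N^{-2}.
\]
The Gaussian mass of each cube is thus proportional to $\pi_h(s)$ up to a factor $e^{\pm4N^{-2}}$.
\end{proof}

\subsection{Embedding into a graph of bounded degree}

We use the gadget of Lemma \ref{lem:gadget} in Appendix \ref{app:gadget}. It is an Ising model $\nu$ with all couplings equal to $-\beta$ and with a phase $\chi\in\{-1,1\}$. Given the phase, its terminal spins are nearly independent with mean $a\chi$, where $a>0$ is a constant.

Let $\vartheta=\tanh\beta$ and $b=N^{16}$, and let $\ell$ be the least integer with $\vartheta^\ell\leq N^{-12}$. Take a gadget with $2bL$ terminals and accuracy $\xi=N^{-4}$.

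\begin{defn}[The models $p_0$ and $p_1$]\label{def:models}
Take one copy of the gadget for each logical spin. For each pair $l<l'$ and each sign $\sigma\in\{-1,1\}$, join the gadgets $l$ and $l'$ by $b$ paths of $\ell$ edges. All paths have new interior vertices and end in terminals, and no terminal is used twice. In the model $p_h$, all edges of such a path have coupling $\beta$, except for the first. The hyperbolic tangent of the first coupling is
\begin{equation}\label{eq:y}
\sigma\vartheta(1-y),\qquad\text{where}\quad y=\frac{(-\sigma J^h_{ll'})_+}{a^2b\,\vartheta^\ell}.
\end{equation}
There are no external fields.
\end{defn}

The graph does not depend on $h$. It has degree at most $d$ and $N^{\Ord1}$ vertices. Since $b\vartheta^\ell\geq\vartheta N^4$, we have $0\leq y=\Ord{N^{-2}}$. The paths of the two signs almost cancel, and the small imbalance between them produces the coupling $J^h_{ll'}$.

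Let $\mathcal I_h$ be the following ideal law of the gadget spins. Draw $s\sim\pi_h$, and then draw each gadget $l$ independently from $\nu(\,\cdot\mid\chi=s_l)$.

\begin{lemma}\label{lem:embed}
The marginal of $\D_{p_h}$ on the gadget spins is within total variation distance $\Ord{N^{-2}}$ of $\mathcal I_h$.
\end{lemma}
\begin{proof}
Consider a path $e$ with end vertices $u_e$ and $v_e$. Summing over its interior spins gives a factor proportional to $1+t_ez_{u_e}z_{v_e}$, where $t_e=\sigma\vartheta^\ell(1-y)$ is the product of the hyperbolic tangents of its couplings. By Eq.~(\ref{eq:y}),
\begin{equation}\label{eq:sums}
\sum_{e\text{ between }l,l'}t_e=\frac{J^h_{ll'}}{a^2},\qquad \sum_et_e^2\leq L^2b\,\vartheta^{2\ell}\leq N^{-4}.
\end{equation}
Let $\Lambda(z)=\prod_e(1+t_ez_{u_e}z_{v_e})$. The marginal is proportional to $\Lambda\,\nu^{\otimes L}$. If $s$ is the vector of phases of $z$, its density with respect to $\mathcal I_h$ is proportional to
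\[
\rho(z)=\Lambda(z)\,e^{-J^h(s)}\prod_{l\in[L]}2\nu(\chi=s_l).
\]
The last product is $1+\Ord{L\xi}=1+\Ord{N^{-2}}$.

Fix $s$, and suppose first that the terminals are exactly independent, with mean $as_l$ in gadget $l$. The factors of $\Lambda$ are then independent, because no terminal is used twice. Each has mean at least $1/2$ and variance at most $t_e^2$. Using $\ln(1+x)=x+\Ord{x^2}$ and Eq.~(\ref{eq:sums}), we obtain
\[
\E\Lambda=e^{J^h(s)+\Ord{N^{-4}}},\qquad \frac{\E\Lambda^2}{(\E\Lambda)^2}\leq\prod_e(1+4t_e^2)=1+\Ord{N^{-4}}.
\]
Hence $\E|\Lambda e^{-J^h(s)}-1|=\Ord{N^{-2}}$. Under $\mathcal I_h$, the law of the terminals given $s$ is pointwise at most $(1+\xi)^L\leq2$ times this product law. The same estimate therefore holds under $\mathcal I_h$, uniformly in $s$. It follows that $\E_{\mathcal I_h}|\rho-1|=\Ord{N^{-2}}$. Normalizing $\rho$ proves the lemma.
\end{proof}

\subsection{Main result beyond the threshold}

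\begin{theorem}[Exponential speedup]\label{thm:sep}
Let $d\geq3$, $(d-1)\tanh\beta>1$ and $0<\eta<\beta$. There are constants $C,c>0$ such that the following holds for infinitely many $n$. There are two zero-field Ising models $p,q$ on the same $n$-vertex graph of degree at most $d$, with all couplings of absolute value in $[\eta,\beta]$, for which
\[
\Qs(p,q)\leq C,\qquad R(p,q)\geq n^c .
\]
In particular, both models lie in $\mathcal M(d,d\beta)$ and are $\eta$-identifiable. The quantum algorithm queries each sample once.
\end{theorem}
\begin{proof}
Decrease $\beta$ slightly so that $e^{-2\beta}$ is rational and the hypotheses still hold. Let $p=p_0$ and $q=p_1$ be as in Definition \ref{def:models}. Since $y=\Ord{N^{-2}}$, all couplings have absolute value in $[\eta,\beta]$ for large $N$.

We first give the quantum algorithm. For $i\in[2N]$, fix a terminal $v_i$ of the gadget that represents the logical spin $s_{i,1}$. One query to a sample $z$ prepares the state $(2N)^{-1/2}\sum_iz_{v_i}\ket i$. Measure the observable $\mathsf A$ of Eq.~(\ref{eq:sigma}). The outcome is $\pm1$ and has mean
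\[
\Phi(z)=\frac1N\sum_{i,j\in[N]}H_{ij}\,z_{v_i}z_{v_{N+j}}\in[-1,1].
\]
Under $\mathcal I_h$ and given $s$, the spins $z_{v_i}$ are independent with means $as_{i,1}+\Ord\xi$. The error terms contribute $\mathcal O(\sqrt N\xi)$ to the mean of $\Phi$. The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Lemmas \ref{lem:round} and \ref{lem:embed} therefore give
\[
\E_{p_h}\Phi=\frac{a^2}N\sum_{i,j\in[N]}H_{ij}\,\frac2\pi\arcsin\Big(\frac{hH_{ij}}2\Big)+o(1).
\]
This is $o(1)$ for $h=0$ and at least $a^2/\pi-o(1)$ for $h=1$. Averaging the outcomes over $\Ord{a^{-4}}$ samples distinguishes the models.

Now consider a classical algorithm with $T\leq\sqrt N/2$ queries. Generate its input in two stages. When a sample is first used, draw all its gadget spins. When the interior of a path of this sample is first queried, draw that interior given its two end spins. We make two changes to this process.

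First, draw each path interior as if $y$ were $0$. This changes the weight of each interior configuration by a factor $1+\Ord y$, so it changes their law by $\Ord{N^{-2}}$ in total variation distance. The new conditional law does not depend on $h$.

Second, generate the gadget spins of a sample by drawing $g\sim\mathcal N(0,\Sigma_h)$, and then drawing each gadget $l$ independently from $\nu(\,\cdot\mid\chi=s_l(g))$. By Lemmas \ref{lem:round} and \ref{lem:embed}, this changes their law by $\Ord{N^{-2}}$.

At most $T$ paths and $T$ samples are used, so the acceptance probability changes by $\Ord{TN^{-2}}$. In the new process, each gadget can be drawn when it is first needed, using one coordinate of $g$ and no knowledge of $h$. A query needs at most two gadgets. We thus obtain an algorithm that reads at most $2T$ coordinates of independent Gaussian vectors. By Lemma \ref{lem:gauss} in Appendix \ref{app:query}, the advantage of the original algorithm is at most
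\[
\sqrt{8T^3/N}+\Ord{TN^{-2}}.
\]
Hence $R=\Omega(N^{1/3})$. Since $n=N^{\Ord1}$, the theorem follows.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

Consider Ising models of degree $d\geq3$ with couplings in $[-\beta,\beta]$ and bounded external fields. If $(d-1)\tanh\beta<1$, Eq.~(\ref{eq:ising}) and Theorem \ref{thm:unique} give $R=\Theta(\Qf^2)$ for every pair of models. If $(d-1)\tanh\beta>1$, Theorem \ref{thm:sep} shows that $R$ is not bounded by any function of the quantum complexity, even with the sample-wise access of Ref.~\cite{zyr}. So the quadratic law that Ref.~\cite{belovs} established for queries to whole samples holds for queries to single spins throughout the uniqueness regime, and fails everywhere beyond it.

The quadratic bound extends to decision problems over $k$ known models that satisfy the hypothesis of Theorem \ref{thm:unique}. Suppose that $Q$ quantum queries solve such a problem. Then each yes-instance is distinguished from each no-instance by $\Ord{Q^2\log k}$ classical queries with error $1/(3k)$. Test such pairs and discard the loser until one side is empty. This solves the problem with $\Ord{Q^2k\log k}$ classical queries. Some restriction on the family of models is necessary, because external fields $\pm1$ on isolated vertices can spell out the input of an arbitrary query problem. In Theorem \ref{thm:sep}, by contrast, the coefficients carry only one unknown bit, and the Forrelation instance is created afresh by each sample.

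Our results count queries, and we have not tried to optimize the constant $K$, the exponent $c$, or the number of other gates. The condition $\kappa(p)<1$ is sharp for Ising models in the sense above, but we do not claim that it is the best condition for higher-order interactions. Two cases remain open. One is the critical point $(d-1)\tanh\beta=1$. The other is that of ferromagnetic models beyond the threshold, since our construction uses couplings of both signs.

\appendix

\section{The phase gadget}\label{app:gadget}

We use the following result of Cai \emph{et al.}, which builds on Refs.~\cite{sly,slysun,gsv}.

\begin{lemma}[Lemma 9 of Ref.~\cite{cai}]\label{lem:gadget}
Let $d\geq3$ and $(d-1)\tanh\beta>1$, with $e^{-2\beta}$ rational. There is a constant $a\in(0,1)$ with the following property. For every positive integer $t$ and every $\xi\in(0,1)$, there is a graph of degree at most $d$ with ${\rm poly}(t,1/\xi)$ vertices, among them $t$ terminals of degree at most $d-1$, and a map $\chi$ from its configurations to $\{-1,1\}$. The zero-field Ising model $\nu$ on this graph with all couplings $-\beta$ satisfies, for both $s\in\{-1,1\}$:
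\begin{itemize}
\item[(1)] $\nu(\chi=s)\geq(1-\xi)/2$.
\item[(2)] Given $\chi=s$, the probability of every configuration of the terminals is within a factor $1\pm\xi$ of its probability for independent spins of mean $as$.
\end{itemize}
\end{lemma}

This is the cited lemma, read with Definitions 6 and 7 of Ref.~\cite{cai} (arXiv numbering), for the parameters $(e^{-2\beta},e^{-2\beta},1,d)$. These lie in the non-uniqueness region, since $e^{-2\beta}<(d-2)/d$. We keep only the terminals on one side of the bipartite gadget. Rationality is assumed because that reference works with efficiently approximable parameters. The statement there has two means $a_+>a_-$, independent of $t$ and $\xi$, in place of $\pm a$. By spin-flip symmetry a terminal has mean $0$ under $\nu$, so $a_++a_-=\Ord\xi$ for all $\xi$. Hence $a_+=-a_-=:a$.

\section{Query lower bound lemmas}\label{app:query}

The first lemma is the adversary method of Ambainis \cite{ambainis}, with weights given by a coupling. A more general version for distributions appears in Ref.~\cite{keys}.

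\begin{lemma}\label{lem:adv}
Suppose that two distributions on $\{-1,1\}^n$ have a coupling $(X,Y)$ in which, for every $v$, the probability of $X_v\neq Y_v$ is at most $\alpha$ given any value of $X$, and also given any value of $Y$. Then an algorithm with $T$ full queries to any number of independent samples has advantage at most $2\sqrt{\alpha T}$.
\end{lemma}
\begin{proof}
Couple the samples independently, and let $X$ and $Y$ now denote the two lists of samples. The hypothesis holds for each address $i=(m,j)$. Defer all measurements. Let $\psi_X$ be the state on input $X$ before some query, and let $\psi_{X,i}$ be its component with address $i$. The query changes $\langle\psi_X|\psi_Y\rangle$ by at most
\[
2\sum_{i:\,X_i\neq Y_i}\Vert\psi_{X,i}\Vert\,\Vert\psi_{Y,i}\Vert\leq\sum_{i:\,X_i\neq Y_i}\Vert\psi_{X,i}\Vert^2+\sum_{i:\,X_i\neq Y_i}\Vert\psi_{Y,i}\Vert^2 .
\]
Conditioning on $X$ shows that the first sum on the right has mean at most $\alpha$. Conditioning on $Y$ does the same for the second. The other gates preserve the inner product, which is initially $1$. The final states thus satisfy $\E\Vert\psi_X-\psi_Y\Vert^2\leq4\alpha T$. The advantage is at most their expected trace distance, which is at most $\E\Vert\psi_X-\psi_Y\Vert\leq2\sqrt{\alpha T}$.
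\end{proof}

The second lemma follows the approach of Aaronson and Ambainis \cite{aa}, who prove a stronger bound for one instance of real Forrelation. We need a version that allows any number of samples.

\begin{lemma}\label{lem:gauss}
Let a classical algorithm adaptively read $T\leq\sqrt N$ coordinates from independent vectors with law $\mathcal N(0,\Sigma_h)$, where $\Sigma_h$ is given by Eq.~(\ref{eq:sigma}). Its advantage between $h=0$ and $h=1$ is at most $\sqrt{T^3/N}$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and does not repeat queries. For $h=0$, the answers are independent standard Gaussians. Write $\Sigma=\Sigma_1$. Suppose that the algorithm asks for coordinate $i$ of a vector $g$ of which it has already read the coordinates in $S$. For $h=1$, the answer has conditional law $\mathcal N(m,1-v)$, where
\[
m=\Sigma_{iS}\Sigma_{SS}^{-1}\,g|_S,\qquad v=\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si}.
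\]
The off-diagonal entries of $\Sigma$ are at most $1/(2\sqrt N)$ in absolute value. Hence $\Vert\Sigma_{SS}^{-1}\Vert\leq2$ and $\Vert\Sigma_{iS}\Vert_2^2\leq T/(4N)$. This gives $v\leq T/(2N)\leq1/2$ and $m^2\leq(T/N)\Vert g|_S\Vert_2^2$. Moreover,
\[
{\rm KL}\big(\mathcal N(0,1)\Vert\mathcal N(m,1-v)\big)=\frac12\Big(\frac{m^2+v}{1-v}+\ln(1-v)\Big)\leq m^2+v .
\]
For $h=0$, the mean of $\Vert g|_S\Vert_2^2$ is at most $T$, because it is bounded by the sum of the squares of all answers. By the chain rule, the relative entropy between the two transcripts is at most $T(T^2/N+T/(2N))\leq2T^3/N$. Pinsker's inequality completes the proof.
\end{proof}

\end{document}
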